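# The Number of Policy Iterations for a Planar Average Cost Problem with Controlled Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner's Markov chain approximation to the average cost problem for a reflected diffusion allows the direction of reflection to be controlled, and it can be solved by Howard's policy iteration. We ask how many iterations are needed. We treat Brownian motion in a plane rectangle, with finitely many actions which change the tangential part of the reflection away from the corners. The costs are independent of the action and analytic near the controlled boundary, and the value function is assumed to be $C^1$ with simple switching points. On a grid of mesh $h$, the worst case number of iterations is then asymptotic to $\log(1/h)/\log(\pi/\bar\Theta)$, where $\bar\Theta>0$ is the largest angle through which the optimal direction of reflection jumps. A correction of the switching points, using only these angles, finds the exact discrete optimum in $o(\log(1/h))$ policy evaluations.

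## 1. Introduction

Let $G$ be an open rectangle in the plane, $w(\cdot)$ a standard Wiener process, and $\mathscr U$ a finite set. For each $\alpha\in\mathscr U$, let $\gamma(\cdot,\alpha)$ be a continuous field on $\partial G$ which points strictly into $G$. Consider the reflected process of Stroock and Varadhan [1],

$$dz=I_G(z)\,dw+I_{\partial G}(z)\,\gamma(z,u)\,dt,$$

with continuous cost rates $k$ in the interior (continuous on $\overline G$) and $k_0$ on the boundary. The dynamic programming equation for the least average cost $\lambda$ is

$$\tfrac12\Delta V+k=\lambda\ \text{ in }G,\qquad \min_\alpha\gamma(\cdot,\alpha)\cdot\nabla V+k_0=\lambda\ \text{ on }\partial G. \tag{1}$$

Kushner [2] approximates such problems by controlled chains on a grid of mesh $h$, and notes that Howard's iteration [3] solves the discrete problem. Let $N(h)$ be the number of steps until the iteration stops, maximized over the initial policy. How does $N(h)$ behave as $h\to0$?

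Howard's method is a form of Newton's method [4], and it converges superlinearly on a fixed grid [5]. For diffusions with drift control, geometric rates are known [6], and so are doubly exponential rates under entropy regularization [7]. Ito, Reisinger and Zhang [8] prove superlinear convergence in the presence of an oblique boundary condition which is not controlled. General bounds on the number of steps grow with the number of states [9], and average cost problems can need exponentially many [10]. The closest phenomenon known to us is reported by Papadopoulos and Hintermüller [11]: for thin obstacle and Signorini problems, the iteration counts of active set methods grow additively under mesh refinement. Those problems are symmetric variational inequalities. We know of no rate for the iteration when the direction of reflection is controlled.

We use two assumptions, stated in Section 2. Under (B1), the control acts tangentially, away from the corners, and where the costs are analytic. Under (B2), equation (1) has a $C^1$ solution with simple switching points. If the largest jump of the optimal direction of reflection has angle $\bar\Theta>0$, we prove that

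$$N(h)\sim\frac{\log(1/h)}{\log(\pi/\bar\Theta)}. \tag{2}$$

So halving the mesh costs, on average, one more iteration when $\bar\Theta=90^\circ$, and about twelve more when $\bar\Theta=170^\circ$.

A formal calculation explains the constant. Near an optimal switching point at $0$, the complex gradient of the value function, less a smooth term, is a multiple of $z^{1+\kappa}$, where $\pi\kappa$ is the signed jump of the angle. If the switch is put at $\sigma$ instead, the gradient has the form $(z-\sigma)^\kappa(z-\sigma')$, and the next policy switches at $\sigma'$. The two gradients agree to order $z^\kappa$ at large distances only if $\sigma'=-\kappa\sigma$. We have to justify this for the chain at all scales down to $h$, and to show that an arbitrary policy reaches this regime in a bounded number of steps.

Several tools are borrowed. Power solutions of the oblique problem appear in Varadhan and Williams [12]. The relation between reflection angles and the conjugate of a harmonic density is developed in [13]. Our count of sign changes is the planar argument of Radó and Kneser, used for graphs by Tutte [14]. The estimates across scales follow the compactness method of Avellaneda and Lin [15].

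Section 2 describes the chain and the iteration. Section 3 gives estimates which are uniform in the policy, and Section 4 identifies the limits near the controlled boundary. Section 5 treats the first steps of the iteration and Section 6 the motion of the switching points. Section 7 contains the proof of (2), a faster method, and examples.

## 2. The Chain and the Iteration

Let $h\to0$ through numbers which divide the sides of $G$. Let $G_h$ and $\partial G_h$ be the interior and boundary grid points. The chain of [2], in its continuous time interpolation, has generator

$$L^\alpha V(z)=\frac1{2h^2}\sum_{i,\pm}[V(z\pm he_i)-V(z)],\qquad z\in G_h,$$

$$L^\alpha V(z)=\frac1h\sum_{i,\pm}\gamma_i^\pm(z,\alpha)[V(z\pm he_i)-V(z)],\qquad z\in\partial G_h,$$

where $\gamma_i^\pm$ are the positive and negative parts of $\gamma_i$. Read $k$ as $k_0$ on $\partial G_h$. Equation (13) of [2] is then

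$$\min_\alpha L^\alpha V^h+k=\lambda^h. \tag{3}$$

A policy is a map $u:\partial G_h\to\mathscr U$. Each policy has a single recurrence class, which contains $G_h$. Hence $L^uV_u+k=\lambda_u$ has a unique solution with $V_u=0$ at a chosen grid point nearest the centre of $G$. All value functions are normalized in this way.

The *improvement* $u'$ of $u$ uses at each $z$ an action minimizing $L^\alpha V_u(z)$, and keeps $u(z)$ if it is a minimizer. The iteration stops when $u'=u$, and then $(\lambda_u,V_u)=(\lambda^h,V^h)$. Before that, $\lambda_u$ does not increase and no pair $(\lambda_u,V_u)$ recurs ([16], Section 8.6). Assume

**(B1)** *There is a finite union $I$ of disjoint closed segments of $\partial G$, containing no corner, outside of which $\gamma$ does not depend on $\alpha$. Near each segment write $z=x+iy$, where $x$ runs along the side and $y$ is the distance from it. There, $\gamma=(b(x,\alpha),1)$ with $b$ Lipschitz in $x$, and $k,k_0$ are real analytic up to and on the side.*

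We call $b$ the *slope*. Put

$$b_+=\max_\alpha b,\qquad b_-=\min_\alpha b,\qquad \theta_\pm=\arctan b_\pm,\qquad \Theta=\theta_+-\theta_-\in[0,\pi).$$

**(B2)** *Equation (1) has a solution $(\lambda^*,V^*)$ with $V^*\in C^1(\overline G)\cap C^2(G)$. At each zero $s\in I$ of $V^*_x(\cdot,0)$, we have $|V^*_x(x,0)|/|x-s|^2\to\infty$ as $x\to s$.*

There are then finitely many zeros $s^*_1,\dots,s^*_m$. After enlarging $I$ slightly, none is an endpoint. Theorem 1 will show that each is a strict local extremum of $V^*$ along the boundary, and that the condition in (B2) means that a certain analytic function has simple zeros. Define

$$\kappa_j=\begin{cases}\ \ \,\Theta(s_j^*)/\pi&\text{at a minimum,}\\ -\Theta(s_j^*)/\pi&\text{at a maximum,}\end{cases}\qquad\quad \bar\kappa=\max_j|\kappa_j|=\bar\Theta/\pi<1,$$

with $\bar\kappa=0$ if $m=0$.

## 3. Estimates Which Are Uniform in the Policy

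In this section policies may be randomized. Constants do not depend on $h$ or on the policy. We write $\xi$ for the chain and $B_r(z)$ for the part of the state space within distance $r$ of $z$. The interior Harnack inequality and difference estimates for simple random walk ([17], Chapter 6) are used freely.

**Lemma 1.** *There is a $K$ such that, for all small $r\ge h$:*

(a) *the mean exit time from $B_r(z)$ is at most $Kr$;*

(b) *with probability at least $1/2$, the chain started at $z$ reaches distance $r$ from $\partial G$ before leaving $B_{Kr}(z)$.*

**Proof.** (a) There is a linear function $\ell$ with $|\nabla\ell|=1$ and $\gamma\cdot\nabla\ell\ge c>0$ on $\partial G\cap B_r(z)$. For large $C$, the function $\psi=|\cdot-z|^2+Cr\ell$ satisfies $L^u\psi\ge r$ on $B_r(z)$, and its oscillation is $O(r^2)$. Apply Dynkin's formula.

(b) Near a single side, change time so that interior jumps and jumps off the side have rate $1$. The tangential rates on the side are then bounded, and the height is a reflected simple random walk. Before reaching height $r$, it spends mean time $O(r^2/h^2)$ in all and $O(r/h)$ on the side. So the maximal horizontal displacement has mean $O(r)$. By Markov's inequality, (b) holds with some $K_1$ whenever $B_{K_1r}(z)$ meets at most one side. If it meets two, first wait until the chain has moved a distance $4K_1r$. Q.E.D.

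Fix a closed disc $Q$ whose concentric double $Q'$ lies in $G$. Let $\tau$ be the first exit time from $Q'$ after the first visit to $Q$. By Lemma 1, $c\le E_z\tau\le C$.

**Lemma 2.** (a) *Let $K'=K+3$. If $r$ and $h/r$ are small and $|L^uV|\le\varepsilon$ on $B_{K'r}(z)$, then*

$$\operatorname{osc}_{B_r(z)}V\le(1-c)\operatorname{osc}_{B_{K'r}(z)}V+C\varepsilon r.$$

(b) *Suppose that $L^uD=a+\rho$ on the whole grid, where $a$ is constant and $|E_z\int_0^\tau\rho(\xi_t)dt|\le\varepsilon$ for all $z$. Then $|a|+\operatorname{osc}D\le C\varepsilon$.*

**Proof.** (a) By Lemma 1(a), subtracting a potential of size $O(\varepsilon r)$ reduces us to $L^uV=0$. Consider the points of $B_{(K+1)r}(z)$ at distance at least $r$ from $\partial G$. At any one of them, either $V-\inf V$ or $\sup V-V$ is at least half the oscillation. By Harnack's inequality, the same function is at least a fixed fraction of the oscillation at all of them. Lemma 1(b) carries this bound to $B_r(z)$.

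(b) We have $E_zD(\xi_\tau)-D(z)=aE_z\tau+O(\varepsilon)$. Evaluating at a maximum and at a minimum of $D$ gives $|a|\le C\varepsilon$. By Harnack's inequality, the laws of $\xi_\tau$ from any two initial points have a common part of mass at least $c$. Hence $\operatorname{osc}D\le(1-c)\operatorname{osc}D+C\varepsilon$. Q.E.D.

Thus the $\lambda_u$ are bounded, and the $V_u$ are bounded and uniformly Hölder continuous. Lemma 1 and optional stopping also give the following principle.

**(M)** *Let $D_h\to D$ uniformly, with $D$ continuous. Suppose that $D$ attains its maximum over $\overline G$ at a boundary point, and that $L^{u_h}D_h\ge-o(1)$ in a fixed neighbourhood of that point. Then $D$ also attains its maximum in $G$.*

## 4. The Limits Near the Controlled Boundary

**Removal of the costs.** Near a segment of $I$, we construct a function $P^h_\lambda$ which vanishes on the side and satisfies $L^\alpha P^h_\lambda=\lambda-k$ for every $\alpha$. These conditions determine it row by row. Let

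$$Tf(x)=2f(x)-f(x+h)-f(x-h),\qquad U_n=\sum_{l<n}\binom{n+l}{2l+1}T^l.$$

Then $U_0=0$, $U_1=1$ and $U_{n+1}=(2+T)U_n-U_{n-1}$, so

$$P^h_\lambda(\cdot,nh)=hU_n(\lambda-k_0)+2h^2\sum_{i=1}^{n-1}U_{n-i}\big(\lambda-k(\cdot,ih)\big).$$

For the analytic functions $f$ appearing here, $|T^lf|\le C(Ch)^{2l}(2l)!$. The $l$th term of $hU_nf$ is therefore at most $Cnh(2Cnh)^{2l}$. By dominated convergence, $P_\lambda^h$ converges uniformly on a fixed neighbourhood of the segment to the analytic solution $P_\lambda$ of $\frac12\Delta P=\lambda-k$ with $P=0$ and $P_y=\lambda-k_0$ on the side. Also

$$P^h_\lambda-P^h_{\lambda'}=(\lambda-\lambda')(y+y^2-hy). \tag{4}$$

Put $W_u=V_u-P^h_{\lambda_u}$, and define $W^h$ and $W^*$ in the same way. Then $L^uW_u=0$, and $W_u=V_u$ on the side.

**Walks in the half-plane.** After a time change, the chain near the segment is a *walk with slopes $b$*. From an interior point it jumps to each neighbour at rate $1$. From the axis it jumps up at rate $1$, and sideways at rate $|b|$ in the direction of the sign of $b$. This description is unchanged by dilation, and Lemma 2(a) holds for functions which are harmonic for such a walk. Write $\partial W=W_x-iW_y$.

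**Lemma 3.** *Let $W_n$ be uniformly bounded on the unit half-disc, and harmonic there for walks with meshes $h_n\to0$ and arbitrary slopes $|b_n|\le M$. A subsequence converges, locally uniformly up to the axis, to a function $W$ with*

$$\partial W=gF. \tag{5}$$

*Here $g$ is holomorphic in the full disc and real on the axis, and $F$ is holomorphic for $y>0$ with $\operatorname{Re}F>0$. The boundary values of $\arg F$ satisfy $|\arg F|\le\arctan M$ a.e. They equal $\arctan b$ a.e. on any open interval where $b_n$ tends locally uniformly to a continuous function $b$.*

**Proof.** Write $h=h_n$. Lemma 2(a) gives compactness. With the interior estimate, it also gives, locally and for some $a\in(0,1)$,

$$|W_n(z')-W_n(z)|\le Ch(y+h)^{a-1},\qquad |z'-z|=h. \tag{6}$$

Set $b_n=0$ outside the disc. Start the walk near $2i$, kill it at height $3$, and let $p_n(z)$ be the mean time spent at $z$. Since the height is a reflected simple random walk, $h\sum_xp_n(x,y)\le4$ on every row. For $0<y<3/2$ the function $p_n$ is discrete harmonic, and it dominates the Green function of the walk killed also on the axis. So, along a subsequence, $p_n$ tends to a positive harmonic function $p$. We may also assume that $\mu_n=h\sum_xp_n(x,0)\delta_x$ and $b_n\mu_n$ converge vaguely to measures $\mu$ and $\nu$, with $|\nu|\le M\mu$.

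Let $\mathscr A$ be the generator of the walk, and let $\phi$ be smooth with compact support in the disc. Dynkin's formula gives $\sum_zp_n(z)\mathscr A(\phi W_n)(z)=0$. Expand the product and use $\mathscr AW_n=0$. By (6) and the bound on the row sums, the rows $0<y<\eta$ contribute $O(\eta^a)$. In the limit,

$$\iint p\,\Delta(\phi W)+\int W(\phi_y\,d\mu+\phi_x\,d\nu)=0.$$

Choose $q$ so that $p-iq$ is holomorphic. Green's formula and $p_y=q_x$ give

$$\lim_{\eta\to0}\int_{y=\eta}\big[p(\phi W)_y+q(\phi W)_x\big]dx=\int W(\phi_y\,d\mu+\phi_x\,d\nu). \tag{7}$$

This also holds with $1$ in place of $W$.

For a test function $\chi(x)$, the derivative $\frac d{dy}\int q\chi\,dx=\int p\chi'dx$ is bounded. So $q$ has a distributional boundary value. Use (7) with $W=1$, taking first $\phi=\chi$ and then $\phi=y\chi$ near the axis. After a constant is added to $q$, we find that the boundary values of $q$ and $p$ are $\nu$ and $\mu$.

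A harmonic function with zero distributional boundary value extends by reflection. So $p$ and $q$ are locally the Poisson integrals of $\mu$ and $\nu$, up to smooth functions vanishing on the axis. In particular $q(\cdot,\eta)\,dx\to\nu$ vaguely, with locally bounded mass. Now (7) with $\phi=\chi$ shows that $pW_y+qW_x$ has boundary value zero. This function is $-\operatorname{Im}g$, where $g=(p-iq)\partial W$. Hence $g$ extends by reflection. Put $F=1/(p-iq)$.

By Fatou's theorem, $p\to d\mu/dx$ and $q\to d\nu/dx$ a.e. The limit of $p-iq$ is nonzero a.e., since its real part is positive in the interior [18]. Since $\arg F=\arctan(q/p)$, the remaining assertions follow. Q.E.D.

**The form at a switch.** Suppose that the boundary values of $\arg F$ are Lipschitz on each side of a point $s$, with limits $\theta_L$ from the left and $\theta_R$ from the right. Put $\kappa=(\theta_L-\theta_R)/\pi$. Then $\arg F-\kappa\arg(z-s)$ is a bounded harmonic function with Lipschitz boundary values near $s$. Its conjugate is therefore continuous up to the axis [18], and

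$$\partial W=(z-s)^\kappa g(z)e(z),\qquad e\text{ continuous and nonzero},\quad\arg e(s)=\theta_R. \tag{8}$$

If $s=0$ and the angle is constant on each side, then $\tilde g=e^{-i\theta_R}z^{-\kappa}\partial W$ is holomorphic in the disc and real on the axis. In that case

$$W=W(0)+\sum_{l\ge1}a_l\varphi_l,\qquad\varphi_l=\operatorname{Re}\big(e^{i\theta_R}z^{l+\kappa}\big),\qquad |a_l|r^{l+\kappa}\le C2^l\operatorname{osc}_{B_r}W. \tag{9}$$

To check the bound, take $r=1$. On the circle $|z|=3/4$, the interior gradient estimate gives $|\tilde g|\le C|y|^{-1}\operatorname{osc}W$, while $|z^2-9/16|=\frac32|y|$. Apply the maximum principle to $(z^2-9/16)\tilde g$, and then Cauchy's estimate on $|z|=1/2$.

On the axis, $\varphi_1$ is strictly increasing and $\varphi_2$ has a strict minimum at $0$.

## 5. The First Steps of the Iteration

The improved policy depends on the signs of differences of $V_u$ along the boundary. It uses $b_+$ at $x$ if $V_u$ decreases strictly through $x-h,x,x+h$, and $b_-$ if it increases strictly. Uniform convergence alone says nothing about these signs, but in the plane it can be combined with the maximum principle.

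**Lemma 4.** *Let $W_n\to W$ as in Lemma 3, and let $s$ be on the axis.*

(a) *Suppose that $W_x\ne0$ and $|W_y|\le M_1|W_x|$ near $s$ for $y>0$, as is the case if $g(s)\ne0$. Then on a fixed interval about $s$, the functions $W$ and $W_n$ (for large $n$) are strictly monotone in the same direction.*

(b) *Suppose that (8) holds and $g$ has a simple zero at $s$. Then on a fixed interval about $s$, for large $n$, the function $W_n$ has an extremum point $s_n\to s$ and is strictly monotone on each of $\{x\le s_n-h_n\}$ and $\{x\ge s_n+h_n\}$.*

**Proof.** Take $W(s)=0$. We choose a small rectangle whose base is on the axis and centred at $s$. Let $\Sigma$ be the union of its other three sides. We can arrange that $W$ has exactly $l$ zeros on $\Sigma$, all simple and in the open top side, where $l=1$ in (a) and $l=2$ in (b).

In (a), $W$ is strictly monotone along interior segments whose slope has modulus less than $1/M_1$. So any sufficiently flat rectangle will do, and $W$ is strictly monotone on the axis. In (b), rescalings of $W$ about $s$ converge in $C^1$ to a nonzero multiple of $\varphi_2$, whose zero set consists of two interior rays. Again a small flat rectangle will do.

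Move the sides to the nearest grid lines. Difference quotients converge in the interior. So there is a $c_0>0$ such that, for large $n$ and $|c|\le c_0$, the function $W_n-c$ changes sign at most $l$ times along $\Sigma$. The same is true of all sufficiently small perturbations of $W_n$.

We claim that for such $c$ there are no base points $x_0<\dots<x_{l+1}$ at which $W_n-c$ is alternately $\ge0$ and $\le0$. Suppose there are. Any function on the axis extends, row by row, to a harmonic function for the walk. So a small harmonic perturbation makes the alternation strict. By optional stopping, each $x_i$ is joined to $\Sigma$ by a lattice path in the rectangle on which $W_n-c$ keeps its strict sign. Consecutive paths are disjoint, so by planarity their ends lie along $\Sigma$ in the same order as the $x_i$. This gives $l+1$ changes of sign, and proves the claim.

Now work on an interval about $s$ where $|W_n|\le c_0$. In (a), three consecutive values which are not strictly monotone contradict the claim, with $c$ the value at the middle point.

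In (b), suppose that $s$ is a minimum. We may assume $W_n>c_0$ at both ends of the base. Let $s_n$ minimize $W_n$ on the interval. If $W_n(x)\le W_n(x+h_n)$ with $x+h_n<s_n$, then the left end of the base and the points $x$, $x+h_n$, $s_n$ contradict the claim with $c=W_n(x+h_n)$. The other side, and the case of a maximum, are symmetric. Q.E.D.

**Theorem 1.** *Assume (B1) and (B2).*

(a) *Along any sequence of policies with $h\to0$ and $\lambda_u-\lambda_{u'}\to0$, we have $\lambda_u\to\lambda^*$ and $V_u\to V^*$ uniformly. In particular this holds for $(\lambda^h,V^h)$.*

(b) *Each $s_j^*$ is a strict local extremum of $V^*$ along the boundary. Near it, $W^*$ has the form (8) with $\kappa=\kappa_j$, and $g$ has a simple zero.*

(c) *For each $\eta>0$ there is an $n_0$ such that, for all small $h$ and every initial policy, one of the first $n_0$ iterates satisfies*

$$|\lambda_u-\lambda^*|+\max|V_u-V^*|<\eta. \tag{10}$$

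**Proof.** We begin with $V^h$. Let $\phi$ be $V^*$ composed with a slight contraction of $G$ towards its centre. Then $\phi\in C^2(\overline G)$ is close to $V^*$ and solves (1) up to a small uniform error. So we can arrange that $|\min_\alpha L^\alpha\phi+k-\lambda^*|\le\varepsilon$ for small $h$. At each point, the difference $\min L^\alpha V^h-\min L^\alpha\phi$ lies between two values of $L^\alpha(V^h-\phi)$. It therefore equals $L^v(V^h-\phi)$ for a randomized policy $v$. Lemma 2(b) gives $|\lambda^h-\lambda^*|+\operatorname{osc}(V^h-\phi)\le C\varepsilon$. Hence $(\lambda^h,V^h)\to(\lambda^*,V^*)$.

Now take a sequence as in (a). Pass to a subsequence along which $(\lambda_u,V_u)\to(\lambda,V)$ and $V_{u'}$ converges. Then $\lambda\ge\lambda^*$. We have

$$L^{u'}(V_{u'}-V_u)\ge\lambda_{u'}-\lambda_u\to0,$$

with equality on $G_h$. So the limit of $V_{u'}-V_u$ is harmonic, and by (M) it is constant. Thus $W_u$ and $W_{u'}$ have the same limit $W=V-P_\lambda$.

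We show that $W$ is $C^1$ up to the side near $I$, and that there

$$W_y+\min_\alpha b(x,\alpha)W_x=0. \tag{11}$$

Apply Lemma 3 locally to $W_u$. If $g\equiv0$, there is nothing to prove. Otherwise the zeros of $g$ are isolated. By Lemma 4(a), near any other point of the side, $u'$ eventually uses $b_+$ if $W$ decreases and $b_-$ if $W$ increases.

Next apply Lemma 3 to $W_{u'}$. This gives the form (8) at every point $s$, with a new $g$ which has the sign of $W_x$ on the side. If $W$ is monotone through $s$, then $\kappa=0$. Otherwise $\kappa=\Theta(s)/\pi$ at a minimum, $\kappa=-\Theta(s)/\pi$ at a maximum, and $g$ has a zero of odd order. In all cases $\partial W$ is continuous. The boundary values of $\arg F$ give (11).

The function $D=V-V^*=\lim(V_u-V^h)$ satisfies $\frac12\Delta D=\lambda-\lambda^*\ge0$. Suppose that it is not constant, so that its maximum is attained only on the boundary. Outside $I$ we have $L^u(V_u-V^h)=\lambda_u-\lambda^h\ge0$, so (M) excludes a maximum there. At a maximum on $I$ we have $D_x=0$. Then (1) and (11) give $D_y=\lambda-\lambda^*\ge0$, contrary to Hopf's lemma. So $D$ is constant and $\lambda=\lambda^*$. This proves (a).

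In particular, $W^*$ has the form (8) at $s^*_j$, with $g\not\equiv0$ by (B2). If $g$ vanishes to order $l$ there, then $|V_x^*|$ is comparable to $|x-s_j^*|^{l+\kappa}$, where $|\kappa|<1$ and $\kappa=0$ for even $l$. Since $s_j^*$ is a zero satisfying (B2), we have $0<l+\kappa<2$. Hence $l=1$, which proves (b).

Finally, the costs of the iterates are bounded and nonincreasing. So one of the first $n_0$ has $\lambda_u-\lambda_{u'}\le C/n_0$, and (c) follows from (a). Q.E.D.

For a vector $s=(s_1,\dots,s_m)$ near $s^*$, call $u$ an *$s$-policy* if it follows the optimal pattern of slopes $b_\pm$ with each switching point moved from $s_j^*$ to $s_j$. Its actions within distance $h$ of the $s_j$ are unrestricted. Vectors are measured in the maximum norm.

**Corollary.** *If $h$ and $\eta$ are small and (10) holds, then $u'$ is an $s'$-policy, where $s_j'$ is an extremum point of $V_u$ on the boundary near $s_j^*$. Moreover $s'\to s^*$ as $h,\eta\to0$.*

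**Proof.** Along any sequence with $h,\eta\to0$, we have $W_u\to W^*$. Cover $I$ by finitely many of the intervals given by Lemma 4. Q.E.D.

A policy at which the iteration stops is its own improvement. So it is an $s^h$-policy, where the $s^h_j\to s_j^*$ are extremum points of $V^h$ on the boundary.

## 6. The Motion of the Switching Points

Fix $j$. Suppose that $s\to s^*$, $r\to0$ and $h/r\to0$, and dilate an $s$-policy about $s_j$ by the factor $1/r$. Its slopes tend to a constant on each half-axis. So all limits of its bounded harmonic functions satisfy (9) with $\kappa=\kappa_j$. Let $\omega_j(r)$ be the oscillation of $W^h$ on $B_r(s_j^h)$.

**Lemma 5.** (a) *For each $\eta>0$ there are $r_0,C$ with the following property. If $u$ is an $s$-policy, $|s-s^*|\le r_0$, and $L^uW=0$ on $B_r(s_j)$, then*

$$\operatorname{osc}_{B_{r'}(s_j)}W\le C(r'/r)^{1+\kappa_j-\eta}\operatorname{osc}_{B_r(s_j)}W,\qquad h/r_0\le r'\le r\le r_0.$$

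(b) *If $r\to0$ and $h/r\to0$, then $[W^h(s^h_j+rz)-W^h(s^h_j)]/\omega_j(r)$ converges locally uniformly, along subsequences, to a nonzero multiple of $\varphi_2$. Also $\omega_j(r)=r^{2+\kappa_j+o(1)}$.*

**Proof.** (a) By (9), for a large fixed $\Lambda$, every limit function with oscillation at most $1$ on $B_1$ has oscillation at most $\frac12\Lambda^{-(1+\kappa_j-\eta)}$ on $B_{1/\Lambda}$. By compactness, the asserted inequality holds with $C=1$ and $r'=r/\Lambda$ once $r_0$ is small. Iterate.

(b) Put $p=5/2+\kappa_j$. We claim that for a large fixed $\Lambda$, and small $r$ and $h/r$,

$$\omega_j(r)\le\Lambda^p\omega_j(r/\Lambda)\quad\text{implies}\quad\omega_j(r/\Lambda)\le\Lambda^p\omega_j(r/\Lambda^2). \tag{12}$$

Consider a limit function with oscillation at most $1$ on $B_1$, and oscillation $\omega\ge\Lambda^{-p}$ on $B_{1/\Lambda}$. The terms with $l\ge3$ in (9) contribute $O(\Lambda^{-3-\kappa_j})$ to $\omega$. Hence

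$$|a_1|\Lambda^{-1-\kappa_j}+|a_2|\Lambda^{-2-\kappa_j}\ge c\,\omega.$$

By (9) again, the oscillation on $B_{1/\Lambda^2}$ is at least $c\Lambda^{-2-\kappa_j}\omega\ge2\Lambda^{-p}\omega$. Compactness gives (12).

By Theorem 1(b), the oscillation of $W^*$ on $B_r(s_j^*)$ is asymptotic to a positive multiple of $r^{2+\kappa_j}$. So the hypothesis of (12) holds at some small fixed radius for all small $h$. By induction it holds at the successive smaller radii, down to a fixed multiple of $h$.

The normalized functions are therefore $O(R^p)$ on $B_R$ for $R\ge1$. By (9), each limit is $a_1\varphi_1+a_2\varphi_2$, and its oscillation on $B_1$ is $1$. It has an extremum along the axis at $0$, so $a_1=0$. It follows that $\omega_j(2r)/\omega_j(r)\to2^{2+\kappa_j}$ whenever $r\to0$ and $h/r\to0$. Multiplying these ratios gives the last assertion. Q.E.D.

**Theorem 2.** *Assume (B1) and (B2). For each $\varepsilon>0$ there are $\delta_0>0$ and $A<\infty$ with the following property. If $Ah\le\delta_0$ and $u$ is an $s$-policy with $|s-s^h|\le\delta_0$, then $u'$ is an $s'$-policy, where $s'$ is as in the Corollary, and for all $j$*

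$$\big|s_j'-s_j^h+\kappa_j(s_j-s_j^h)\big|\le\varepsilon\max\big(|s-s^h|,\,Ah\big). \tag{13}$$

**Proof.** It is enough to consider sequences with $\delta\to0$, $h/\delta\to0$ and $|s-s^h|\le\delta$, and to show that the left side of (13) is $o(\delta)$. Choose $\beta_j$ and $\eta>0$ such that

$$\max(\kappa_j,0)<\beta_j<1,\qquad\beta_j+3\eta\le1+\kappa_j\quad\text{for all }j.$$

Fix a small $r_0$ as in Lemma 5(a). Define

$$\rho=L^uV^h+k-\lambda^h.$$

By (3), $\rho\ge0$. It vanishes except at boundary points within $2\delta$ of some $s_j^h$, and $L^uW^h=\rho$ near $I$. When working near one switching point, we drop the index $j$ and put the origin at $s_j^h$.

*Step 1: the local potential of $\rho$.* Let $\tau_r$ be the exit time from $B_r$ under $u$, and put $H_r(z)=E_z\int_0^{\tau_r}\rho(\xi_t)dt$. We show that, for a fixed large $A_1$,

$$0\le H_r\le C\omega(\delta)(r/\delta)^\beta,\qquad A_1\delta\le r\le r_0. \tag{14}$$

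Take $\beta'$ with $\max(\kappa,0)<\beta'<\beta$. Since $\kappa<\beta'<1$, there is an $a$ with

$$-\pi/2<a<\theta_R,\qquad\theta_L<a+\pi\beta'<\pi/2.$$

The function $\psi=(\operatorname{Re}e^{ia}z^{\beta'})^{\beta/\beta'}$ is homogeneous of degree $\beta$. Away from $0$ it is positive, smooth and strictly subharmonic. The inequalities on $a$ give $\psi_y+\psi_x\tan\theta_R>0$ on the right half-axis and $\psi_y+\psi_x\tan\theta_L>0$ on the left. By Taylor's formula, $L^u\psi\ge0$ for $2\delta<|z|\le r_0$, if $r_0$ and $h/\delta$ are small.

Choose $A_1$ so that $\psi\ge2\max_{B_{2\delta}}\psi$ outside $B_{A_1\delta}$. By optional stopping, a chain outside $B_{A_1\delta}$ leaves $B_r$ before entering $B_{2\delta}$ with probability at least $c(\delta/r)^\beta$. So the mean number of passages from $B_{2\delta}$ to the outside of $B_{A_1\delta}$, up to time $\tau_r$, is $O((r/\delta)^\beta)$. By Dynkin's formula for $W^h$ and Lemma 5(b), each passage contributes a mean of at most $\omega(2A_1\delta)\le C\omega(\delta)$ to $\int\rho\,dt$. This proves (14).

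*Step 2: the global effect.* By (14), Lemma 5(b) and the choice of $\beta$, we have $H_{r_0}=O(\delta^{1+2\eta})$ at every switching point. After leaving $B_{r_0}$, the chain completes the time $\tau$ without meeting the support of $\rho$ with probability bounded below. This follows from Lemma 1(b) at a small fixed radius, followed by an interior walk to $Q$. Hence $E_z\int_0^\tau\rho\,dt=O(\delta^{1+2\eta})$.

Since $L^u(V_u-V^h)=\lambda_u-\lambda^h-\rho$, Lemma 2(b) gives

$$|\lambda_u-\lambda^h|+\operatorname{osc}(V_u-V^h)=O(\delta^{1+2\eta}). \tag{15}$$

By (4), the same bound holds for $\operatorname{osc}(W_u-W^h)$. The Corollary now applies, so $u'$ is an $s'$-policy.

*Step 3: the difference at scale $\delta$.* Fix a large $R$. Put $r_i=2^{i-1}R\delta$ for $1\le i\le n$, where $r_n\in(r_0/2,r_0]$. Write

$$W_u-W^h=H_{r_1}+\sum_{i<n}(H_{r_{i+1}}-H_{r_i})+(W_u-W^h-H_{r_n}).$$

We estimate the oscillation of each term on $B_{r_1/4}$.

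The first term contributes at most $C\omega(\delta)R^\beta$, by (14). The $i$th term of the sum is annihilated by $L^u$ on $B_{r_i}$. By (14) and Lemma 5(a), it contributes at most

$$C\omega(\delta)(2^iR)^\beta\,2^{-i(1+\kappa-\eta)}\le C\omega(\delta)R^\beta2^{-2\eta i}.$$

The last term is annihilated by $L^u$ on $B_{r_n}$. By Step 2 and Lemma 5, it contributes

$$O\big(\delta^{1+2\eta}(R\delta)^{1+\kappa-\eta}\big)=o(\omega(\delta)).$$

Therefore, with $C$ independent of $R$,

$$\limsup\ \omega(\delta)^{-1}\operatorname{osc}_{B_{R\delta/4}}(W_u-W^h)\le CR^\beta. \tag{16}$$

*Step 4: the limit.* Along a subsequence, $(s_j-s_j^h)/\delta\to\sigma$, and

$$\frac{W^h(\delta z)-W^h(0)}{\omega(\delta)}\to Y^*,\qquad\frac{W_u(\delta z)-W_u(0)}{\omega(\delta)}\to Y$$

locally uniformly on the closed half-plane. By Lemma 5(b), $\partial Y^*=c_*e^{i\theta_R}z^{1+\kappa}$ with $c_*$ real and nonzero. The function $Y$ is $O(|z|^{2+\kappa})$ at infinity. So (9), centred at $\sigma$, gives

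$$\partial Y=e^{i\theta_R}(z-\sigma)^\kappa(c_1z+c_0).$$

By (16) and the interior gradient estimate, $\partial Y-\partial Y^*=O(|z|^{\beta-1})=o(|z|^\kappa)$ along the imaginary axis. Comparing the coefficients of $z^{1+\kappa}$ and $z^\kappa$, we obtain

$$\partial Y=c_*e^{i\theta_R}(z-\sigma)^\kappa(z+\kappa\sigma). \tag{17}$$

Thus $Y$ has a strict extremum on the axis at $-\kappa\sigma$. It follows that $W_u$ has a local extremum on the side at $-\kappa\sigma\delta+o(\delta)$. By Lemma 4(b), this point is within $h$ of $s_j'$. Hence $(s_j'-s_j^h)/\delta\to-\kappa\sigma$. Q.E.D.

## 7. The Number of Iterations

**Theorem 3.** *Assume (B1) and (B2). Then*

$$\lim_{h\to0}\frac{N(h)}{\log(1/h)}=\frac1{\log(1/\bar\kappa)},$$

*where the right side is $0$ if $\bar\kappa=0$.*

**Proof.** Take $\varepsilon<1-\bar\kappa$, and take $\delta_0$ and $A$ from Theorem 2. By Theorem 1(c) and the Corollary, a number of steps bounded independently of $h$ and of the initial policy produces an $s$-policy with $|s-s^h|\le\delta_0$. From then on, the distances $d_n=|s^{(n)}-s^h|$ satisfy

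$$d_{n+1}\le(\bar\kappa+\varepsilon)\max(d_n,Ah).$$

After $\log(1/h)/\log(1/(\bar\kappa+\varepsilon))+O(1)$ steps we have $d_n\le Ah$, and this persists. The remaining policies have the same slopes except at a bounded number of grid points. The slopes determine $(\lambda_u,V_u)$, and no such pair recurs. So the iteration stops within a bounded number of further steps. Letting $\varepsilon\to0$ gives the upper bound.

For the lower bound, let $\bar\kappa>0$ and $J=\{j:|\kappa_j|=\bar\kappa\}$. Decrease $\varepsilon$ so that $\varepsilon<\bar\kappa$, and $|\kappa_j|+\varepsilon<\bar\kappa-\varepsilon$ for $j\notin J$. Increase $A$ so that $(\bar\kappa-\varepsilon)A>1$. Start from an $s$-policy in which one coordinate of $s^h$, with index in $J$, is displaced by $\delta_0$.

Suppose that $d_n\ge Ah$ and that this maximum is attained in $J$. By (13), $d_{n+1}\ge(\bar\kappa-\varepsilon)d_n$, and the new maximum is again attained in $J$. The $n$th policy is not the final one, for otherwise $V_u=V^h$ and $d_{n+1}\le h$. Hence at least $\log(\delta_0/Ah)/\log(1/(\bar\kappa-\varepsilon))$ steps are needed. Let $\varepsilon\to0$. Q.E.D.

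**A faster iteration.** By (13), Howard's method overshoots a switching point at a minimum of the value function and stops short of one at a maximum. Both errors can be corrected. Given an $s$-policy $u$, compute $V_u$ and its boundary extremum points $s'$, and put

$$\hat s_j=s_j+\frac{s_j'-s_j}{1+\hat\kappa_j},\qquad\hat\kappa_j=\pm\Theta(s_j)/\pi, \tag{18}$$

with the plus sign at minima. Consider the following procedure.

(i) Make $\lceil\log\log(1/h)\rceil$ ordinary steps.

(ii) As long as $|s'-s|>h\log(1/h)$, take an $\hat s$-policy as the next policy.

(iii) Finish with ordinary steps.

**Theorem 4.** *Assume (B1) and (B2). For small $h$ the procedure is well defined. It solves (3) exactly with $o(\log(1/h))$ policy evaluations, uniformly in the initial policy.*

**Proof.** By the proof of Theorem 3, stage (i) ends with an $s$-policy for which $|s-s^h|\to0$ uniformly. We have

$$(1+\hat\kappa_j)(\hat s_j-s_j^h)=\big[s_j'-s_j^h+\kappa_j(s_j-s_j^h)\big]+(\hat\kappa_j-\kappa_j)(s_j-s_j^h).$$

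So, by Theorem 2, for each $\varepsilon\in(0,1)$ there is an $A$ such that $|\hat s-s^h|\le\varepsilon\max(|s-s^h|,Ah)$ throughout stage (ii), when $h$ is small. If this stage lasts for $\log(1/h)/\log(1/\varepsilon)+O(1)$ steps, then $|s-s^h|\le Ah$. This gives $|s'-s|=O(h)$, and the stage ends.

Whenever it ends, (13) with $(1-\bar\kappa)/2$ in place of $\varepsilon$ shows that $|s-s^h|=O(h\log(1/h))$. By the proof of Theorem 3, stage (iii) then takes $O(\log\log(1/h))$ steps. Since $\varepsilon$ is arbitrary, the theorem follows. Q.E.D.

**Examples.** Every value of $\kappa_j$ in $(-1,1)$ occurs. Let the lower side of $G$ lie on the real axis and contain $I$. Take any Lipschitz field $\gamma$ as in (B1), and any nonzero real polynomial $g$ whose real zeros are simple and interior to $I$. On the lower side, put $\theta=\theta_+$ where $g<0$ and $\theta=\theta_-$ where $g>0$; outside $I$ both are read as $\arctan(\gamma_1/\gamma_2)$. Extend $\theta$ beyond the side in a Lipschitz way, with compact support. Define

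$$F(z)=\exp\Big(\frac1\pi\int\frac{\theta(t)\,dt}{t-z}\Big),\qquad V^*=\operatorname{Re}\int gF\,dz.$$

As in (8), $gF$ is continuous on $\overline G$. Put $k=0$, $\lambda^*=0$ and $k_0=-\min_\alpha\gamma\cdot\nabla V^*$. Then $k_0$ is continuous and vanishes on the lower side, and (B1) and (B2) hold. With $0$ interior to $I$, the choice $g(z)=\pm z$ gives $\kappa_1=\pm\Theta(0)/\pi$.

**Remarks.** The slow convergence is visible in the value functions as well as in the switching points. If $\kappa\sigma\neq0$ in (17), then $Y-Y^*$ is not constant on the axis. So $\operatorname{osc}(V_u-V^h)\ge c\,\omega(\delta)\ge\delta^3$ for small $\delta$. In the run used for the lower bound, with $\delta_0$ small and $A$ large, the error after $n$ steps is therefore at least $\delta_0^3(\bar\kappa-\varepsilon)^{3n}$ as long as $d_n\ge Ah$. Thus, when $\bar\kappa>0$, no superlinear estimate in the maximum norm holds uniformly in $h$.

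Lemmas 3 and 4 use the plane in an essential way. Higher dimensions, multiple zeros of $g$, and simultaneous control of the interior drift are not covered by these results.

## References

[1] Stroock, D.W. and Varadhan, S.R.S. (1971) Diffusion processes with boundary conditions, Comm. Pure Appl. Math., 24, pp. 147-225.

[2] Kushner, H.J. (1978) Approximation methods for the minimum average cost per unit time problem with a diffusion model, Brown University report, AD-A058 056.

[3] Howard, R.A. (1960) Dynamic Programming and Markov Processes, M.I.T. Press and Wiley.

[4] Puterman, M.L. and Brumelle, S.L. (1979) On the convergence of policy iteration in stationary dynamic programming, Math. Oper. Res., 4, pp. 60-69.

[5] Bokanowski, O., Maroso, S. and Zidani, H. (2009) Some convergence results for Howard's algorithm, SIAM J. Numer. Anal., 47, pp. 3001-3026.

[6] Kerimkulov, B., Šiška, D. and Szpruch, Ł. (2018) Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions, arXiv:1812.07846.

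[7] Ma, J., Wang, G. and Zhang, J. (2024) Convergence analysis for entropy-regularized control problems: a probabilistic approach, arXiv:2406.10959.

[8] Ito, K., Reisinger, C. and Zhang, Y. (2019) A neural network based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains, arXiv:1906.02304.

[9] Hansen, T.D., Miltersen, P.B. and Zwick, U. (2013) Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM, 60.

[10] Fearnley, J. (2010) Exponential lower bounds for policy iteration, Proc. ICALP 2010, Springer.

[11] Papadopoulos, I.P.A. and Hintermüller, M. (2026) Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.

[12] Varadhan, S.R.S. and Williams, R.J. (1985) Brownian motion in a wedge with oblique reflection, Comm. Pure Appl. Math., 38, pp. 405-443.

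[13] Burdzy, K., Chen, Z.-Q., Marshall, D. and Ramanan, K. (2015) Obliquely reflected Brownian motion in non-smooth planar domains, arXiv:1512.02323.

[14] Tutte, W.T. (1963) How to draw a graph, Proc. London Math. Soc., 13, pp. 743-767.

[15] Avellaneda, M. and Lin, F.-H. (1987) Compactness methods in the theory of homogenization, Comm. Pure Appl. Math., 40, pp. 803-847.

[16] Puterman, M.L. (1994) Markov Decision Processes, Wiley, New York.

[17] Lawler, G.F. and Limic, V. (2010) Random Walk: A Modern Introduction, Cambridge University Press.

[18] Garnett, J.B. (1981) Bounded Analytic Functions, Academic Press, New York, Chapters I-III.
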